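# Stability of SGD: One-Dimensional Proofs and a Corrected Non-Convex Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The main result of Zhang, Zhang, Bald, Pingali, Chen and Goswami [1] is a tightness theorem for the uniform stability of stochastic gradient descent (SGD) on smooth losses. It consists of four lower bounds and an upper bound of order $T^a/n^{1+a}$ for non-convex losses. We derive all four lower bounds, in stronger form, from one scalar identity. The upper bound cannot be reproved, because it is false. We replace it by an exact formula for the worst-case stability over Lipschitz smooth losses, proved by one induction and one example. For step sizes $a/(\beta t)$, the formula has order $\log(1+T^{a/(1+a)}/n)$, and the earlier rate of Hardt, Recht and Singer [2] turns out to be tight. The upper bound claimed in [1] does hold, up to a factor $1/\beta$, for step sizes $a/(\beta(n+t))$.

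## 1 Introduction

A learning algorithm is *stable* when exchanging one of its $n$ training examples has little effect on the loss of its output. Hardt, Recht and Singer [2] bounded the stability parameter $\varepsilon_{\rm stab}$ of $T$ steps of SGD, and hence its expected generalization error. Zhang et al. [1] asked whether these bounds are optimal. Their answer consists of the following statements, in which all losses are $\beta$-smooth and $\alpha_t$ is the step size. All references to [1] are to its arXiv version.

- **(L1)** [1, Thm. 1] Some convex $L$-Lipschitz loss has $\varepsilon_{\rm stab}\ge \frac{L}{2n}\sum_t\alpha_t$.
- **(L2)** [1, Thm. 2] For $\alpha_t=\frac1{2\beta}$, some $\gamma$-strongly convex loss has $\varepsilon_{\rm stab}\ge \frac1{16\gamma n}$.
- **(L3)** [1, Thm. 4] For some $0<a<0.1$, with $\alpha_t=\frac a{0.99\beta t}$ and $T>n$, some non-convex loss has $\varepsilon_{\rm stab}\ge \frac{T^a}{6n^{1+a}}$.
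- **(L4)** [1, Thm. 9] For some $a,\gamma>0$, with $\alpha_t=\frac a{0.99\gamma}$ and $T>n$, some non-convex loss has $\varepsilon_{\rm stab}\ge e^{aT/2}/n^2$.
- **(U)** [1, Thms. 5, 6] For $\alpha_t=\frac a{\beta t}$ and $T>n$, every $L$-Lipschitz loss has $\varepsilon_{\rm stab}\le CL^2T^a/n^{1+a}$. Here $C=2$ for permutation SGD and $C=16\log n$ for uniform sampling.

**Table 1.** Dependence on $T$ and $n$. Our results are starred. The last column assumes $T^{a/(1+a)}\le n$.

| Loss | Strongly convex | Convex | Non-convex | Non-convex | Non-convex, Lipschitz |
|---|---|---|---|---|---|
| Step size | constant | constant | $a/\beta$ | $a/(\beta t)$ | $a/(\beta t)$ |
| Stated in [1] | $\Omega(1/n)$ | $\Omega(T/n)$ | $\Omega(e^{aT/2}/n^2)$ | $\Omega(T^a/n^{1+a})$ | $\tilde O(T^a/n^{1+a})$ (false) |
| Proved here* | $\Omega(1/n)$ | $\Omega(T/n)$, exact constant | $\Omega(e^{aT/2}/n)$ | $\Omega(T^a/n)$ | $\Theta(T^{a/(1+a)}/n)$ |

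**Our results:** We prove (L1)–(L4) at full strength. We disprove (U) and give the sharp statement that replaces it. The data-dependent bounds [1, Thms. 3, 7, 8] are separate results, and we make no claim about them.

### 1.1 Convex and Strongly Convex Loss

The proofs in [1] follow the norm of the difference between two runs on a matrix quadratic. They use eigenvector and orthogonality conditions, and an induction that keeps the difference on a ray. The convex case also uses an invariant region and a truncation.

**Question 1:** How much of this is needed?

**Result 1:** These steps can be skipped. In one dimension, the *signed* iterate is a linear function of the sampling indicators, so its mean can be read off directly (Theorem 1). Zero curvature gives (L1), and positive curvature gives (L2).

### 1.2 Non-Convex Loss

For non-convex losses, [1] additionally conditions on a hitting time and estimates a conditional recurrence.

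**Result 2:** Negative curvature in Theorem 1 gives (L3) and (L4) without conditioning. The bounds improve by factors $6n^a$ and $n$, respectively.

**Question 2:** What is the matching upper bound for Lipschitz losses?

**Result 3:** A single loss on the real line is the exact worst case for every step-size schedule (Theorem 2). Evaluating its stability refutes (U) (Theorem 3). It also identifies a schedule for which the rate in (U) is correct (Theorem 4).

## 2 Related Works

Uniform stability is due to Bousquet and Elisseeff [3]. For $L$-Lipschitz, $\beta$-smooth losses, [2, Thms. 3.8, 3.9, 3.12] gives three upper bounds, which we use only for comparison:

- $\frac{2L^2}{n}\sum_t\alpha_t$ for convex losses and $\alpha_t\le2/\beta$;
- $\frac{2L^2}{\gamma n}$ for projected SGD on a compact convex domain, with $\gamma$-strongly convex losses and a constant step at most $1/\beta$;
- $O(T^{a/(1+a)}/n)$ for losses with values in $[0,1]$ and non-increasing steps $\alpha_t\le a/(\beta t)$.

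The closest earlier work is [1] itself. Our quadratic is a one-dimensional version of theirs. The sum of products in Theorem 1 appears in their Lemma 2, and their proof of (L2) uses a reflection along one eigenvector. Our simplification is to make the entire run a reflection and to take all four bounds from the unconditioned mean. They also use Huber's function [4] to make a convex quadratic Lipschitz, and we use its negative. The upper half of our Theorem 2 is the growth recursion of [2], with the better of its two estimates taken at each step.

Chen, Jin and Yu [5] had already shown that a linear loss attains the convex stability bound for full gradient descent. Corollary 1(a) is their idea applied to SGD. Shin and Park [6] use affine losses, and datasets with one nonzero entry, to study gradient methods with rounding. Related lower bounds concern nonsmooth convex losses [7], excess risk for smooth convex losses [8], and bilevel algorithms on quadratic examples [9]. We are not aware of an earlier statement of Theorem 2 or of the failure of (U).

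## 3 Preliminaries

Given a dataset $S=(z_1,\dots,z_n)$ and step sizes $\alpha_t>0$, SGD computes
$$w_t=w_{t-1}-\alpha_t\nabla f(w_{t-1};z_{i_t}),\qquad t=1,\dots,T.$$
After a translation, we may take $w_0=0$. In *uniform sampling*, the indices $i_t$ are independent and uniform on $\{1,\dots,n\}$. In *permutation SGD*, each epoch follows a uniformly random permutation, either reused or redrawn. All our results hold for both schemes.

**Definition 1.** A loss is *$L$-Lipschitz* if every $f(\cdot;z)$ is $L$-Lipschitz. It is *$\beta$-smooth* if every $\nabla f(\cdot;z)$ is $\beta$-Lipschitz. It is *$\gamma$-strongly convex* if every $f(\cdot;z)-\frac\gamma2\|\cdot\|^2$ is convex.

**Definition 2 (Stability).** Datasets $S,S'$ are *twins* if they differ in one entry. Let $w_t,w_t'$ be the runs on $S,S'$ with the same indices. Then
$$\varepsilon_{\rm stab}=\sup_{z,\ \text{twins }S,S'}\mathbb E\,|f(w_T;z)-f(w_T';z)|.$$

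By symmetry, we may assume that twins differ in the first entry. Let $B_t=\mathbf 1[i_t=1]$. We need only two facts about the sampling:
$$\mathbb E B_t=\frac1n,\qquad \mathbb P[B_s=1\text{ for some }s\le m]\ge\frac m{2n}\quad(1\le m\le n).\tag{1}$$
Indeed, the probability is $m/n$ for permutation SGD and at least $1-e^{-m/n}$ for uniform sampling.

Throughout, $0<a\le1$, which covers the small constants considered in [1]. Bernoulli's inequality $1+a/t\ge(1+1/t)^a$ then gives
$$\prod_{t=s+1}^T\Big(1+\frac at\Big)\ge\Big(\frac{T+1}{s+1}\Big)^a.\tag{2}$$

## 4 Main Results

All our examples have $w\in\mathbb R$ and $z\in\{-1,0,1\}$, and they use the same twins,
$$S=(1,0,\dots,0),\qquad S'=(-1,0,\dots,0).$$
Proofs are in the appendix, in the order of the statements.

**Lemma 1 (Reflection).** *If $f(-w;-z)=f(w;z)$ for all $w,z$, then the run on $S$ satisfies*
$$\varepsilon_{\rm stab}\ge\mathbb E\,[f(-w_T;1)-f(w_T;1)].$$

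**Theorem 1 (Lower bound for every curvature).** *For $\lambda\in\mathbb R$ and $r>0$, the loss $f(w;z)=\frac\lambda2w^2-rzw$ has*
$$\varepsilon_{\rm stab}\ge\frac{2r^2}n\sum_{s=1}^T\alpha_s\prod_{t=s+1}^T(1-\lambda\alpha_t).\tag{3}$$

### 4.1 Convex Case

We first take $\lambda=0$ and $\lambda=\gamma$.

**Corollary 1 (Convex and strongly convex losses).** *Let $L,\beta>0$.*

*(a) Some convex, $L$-Lipschitz, $\beta$-smooth loss has $\varepsilon_{\rm stab}\ge\frac{2L^2}n\sum_{t=1}^T\alpha_t$.*

*(b) Let $0<\gamma\le\beta$ and $\alpha_t=\alpha\le1/\beta$. Some $\gamma$-strongly convex, $\beta$-smooth loss, which is $L$-Lipschitz on an interval containing all iterates, has*
$$\varepsilon_{\rm stab}\ge\frac{L^2}{2\gamma n}\big(1-(1-\alpha\gamma)^T\big).$$

Part (a) equals the upper bound of [2], including the constant. It implies (L1) for every $L\ge1/4$, including the normalization $L=1$ used in [1]. For $L<1/4$, the expression in (L1) would exceed that upper bound.

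In part (b), the step $\alpha=1/(2\beta)$ gives $\varepsilon_{\rm stab}\ge L^2/(4\beta n)$ for all $T\ge1$. Taking $L^2=\beta/(2\gamma)$ yields $1/(8\gamma n)$, which implies (L2). For the choice $\gamma=\beta/2$ made in [1], this is again $L=1$.

### 4.2 Non-Convex Case

Next we take $\lambda=-\beta$. The first term of (3) is already enough.

**Corollary 2 (Non-convex losses).** *The non-convex, $\beta$-smooth loss $f(w;z)=-\frac\beta2w^2-zw/\sqrt{\alpha_1}$ satisfies the following.*

*(a) If $\alpha_t\ge a/(\beta t)$ for all $t$, then $\varepsilon_{\rm stab}\ge T^a/n$.*

*(b) If $\alpha_t\ge a/\beta$ for all $t$, then $\varepsilon_{\rm stab}\ge e^{aT/2}/n$.*

Part (a) implies (L3), and part (b) implies (L4) with $\gamma=\beta$. The factor $1/\sqrt{\alpha_1}$ only fixes the scale, which the proof of (L3) in [1] does by choosing $\beta$ so that $\alpha_1=1$. **This completes all four lower bounds.**

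The rest of the section concerns (U), which, unlike (L3) and (L4), assumes a Lipschitz loss. Fix $n$, $T$, the step sizes and the sampling scheme. Let $\varepsilon^*$ be the supremum of $\varepsilon_{\rm stab}$ over all $L$-Lipschitz, $\beta$-smooth losses in all dimensions. Put $\eta_t=\beta\alpha_t$ and define
$$x_0=0,\qquad x_t=x_{t-1}+\eta_t\cdot\begin{cases}1&\text{if }B_t=1,\\ \min(x_{t-1},1)&\text{if }B_t=0.\end{cases}\tag{4}$$
This recursion describes two runs that separate as fast as the Lipschitz and smoothness conditions allow. One loss achieves that speed at every step.

**Theorem 2 (Exactly matching bounds).** *For all step sizes,*
$$\varepsilon^*=\frac{2L^2}\beta\,\mathbb E x_T,$$
*and a loss on the real line attains the supremum.*

To obtain rates, we estimate $x_T$ along each sample path.

**Lemma 2 (Growth of the worst case).** *For every sequence of indices,*
$$\log\Big(1+\max_{s\le T}B_s\eta_s\prod_{t=s+1}^T(1+\eta_t)\Big)\le x_T\le2\log\Big(1+\sum_{s=1}^TB_s\eta_se^{\eta_s+\dots+\eta_T}\Big).$$

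**Theorem 3 (Sharp rate).** *Let $\alpha_t=a/(\beta t)$ and $\tau=T^{a/(1+a)}$. For all $n,T\ge1$,*
$$\frac{aL^2}{4\beta}\log\Big(1+\frac\tau n\Big)\le\varepsilon^*\le\frac{16L^2}\beta\log\Big(1+\frac{7\tau}n\Big).$$

**Corollary 3.** *Statement (U) is false for every $0<a\le1$, under both sampling schemes.*

**Remark 1.** The error in [1] is one of conditioning. A bound from [2] controls the expected divergence given that the runs *still agree* at time $t$. Its factor $1/n$ is the probability of drawing the differing example at each later step. Step $(*)$ in the proof of [1, Thm. 5] applies this bound given that the runs *separate* at time $t$. Under that condition the differing example is drawn with probability one, so the factor $1/n$ is counted twice. The proof of [1, Thm. 6] relies on their Lemma 5(iii), which similarly drops the condition that the runs have separated by a given time.

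Assuming a bounded loss does not rescue (U).

**Proposition 1 (Bounded losses).** *In the setting of Theorem 3, some $L$-Lipschitz, $\beta$-smooth loss with values in $[0,3L^2/\beta]$ has $\varepsilon_{\rm stab}\ge\frac{aL^2}{8\beta}\min(1,\tau/n)$.*

Replacing $L$ by $\min(L,\sqrt{\beta/3})$ puts the values in $[0,1]$. Hence [2, Thm. 3.12] has the optimal dependence on $T$ and $n$ throughout its nontrivial range $\tau\le n$.

Finally, the rate in (U) is the right one for a schedule shifted by one epoch.

**Theorem 4 (Shifted step sizes).** *Let $\alpha_t=\frac a{\beta(n+t)}$ and $T\ge n$. Then*
$$\frac{L^2}\beta\log\Big(1+\frac{aT^a}{6n^{1+a}}\Big)\le\varepsilon^*\le\frac{2L^2}\beta\cdot\frac{T^a}{n^{1+a}}.$$

For fixed $a$, the two sides have the same order when $T^a\le n^{1+a}$. Uniform sampling needs no extra factor $\log n$.

## 5 Conclusion and Future Work

The four lower bounds of [1] follow from one scalar quadratic, with only its coefficients changing. For Lipschitz smooth losses, the worst case is also one-dimensional and is described exactly by (4). It confirms the non-convex rate of [2] and rules out the improvement (U). Two questions remain: a) Is the rate $T^{a/(1+a)}/n$ also attained by the generalization error under some data distribution? b) What are the sharp forms of the data-dependent bounds [1, Thms. 7, 8], whose proofs reuse the steps discussed in Remark 1?

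## Appendices

### A The four lower bounds

**Proof of Lemma 1.** Differentiating the symmetry gives $f'(-w;-z)=-f'(w;z)$. Since $S'=-S$ and both runs start at $0$, induction gives $w_t'=-w_t$. Now take the test point $z=1$. ∎

**Proof of Theorem 1.** On $S$, the update is $w_t=(1-\lambda\alpha_t)w_{t-1}+r\alpha_tB_t$. Therefore
$$w_T=r\sum_{s=1}^TB_s\alpha_s\prod_{t=s+1}^T(1-\lambda\alpha_t).$$
Lemma 1 gives $\varepsilon_{\rm stab}\ge2r\,\mathbb Ew_T$, and $\mathbb EB_s=1/n$. ∎

**Proof of Corollary 1.** For (a), put $\lambda=0$ and $r=L$ in (3).

For (b), put $\lambda=\gamma$ and $r=L/2$, and sum the geometric series. On any dataset, $w_t$ is a convex combination of $w_{t-1}$ and $rz_{i_t}/\gamma$. So the iterates stay in $[-r/\gamma,r/\gamma]$, where $|f'|\le2r=L$. ∎

**Proof of Corollary 2.** With $\lambda=-\beta$ and $r^2=1/\alpha_1$, all terms of (3) are positive. The first is $\frac2n\prod_{t=2}^T(1+\beta\alpha_t)$.

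In case (a), by (2), this is at least $\frac2n\big(\frac{T+1}2\big)^a\ge T^a/n$.

In case (b), it is at least $(1+a)^T/n\ge e^{aT/2}/n$, because $2\ge1+a\ge e^{a/2}$. ∎

### B The exact worst case

**Proof of Theorem 2.** The rescaled loss $u\mapsto\frac\beta{L^2}f(\frac L\beta u;z)$ is $1$-Lipschitz and $1$-smooth. Its SGD iterates with step sizes $\eta_t$ are $\beta w_t/L$. This rescaling is invertible and multiplies stability by $\beta/L^2$. So we assume $L=\beta=1$, here and in Appendix C.

*Upper bound.* We show by induction that $\|w_t-w_t'\|\le2x_t$ for any loss and any twins. The two gradients used at step $t$ always differ by at most $2$. If $B_t=0$, they are gradients of the same function, so they also differ by at most $\|w_{t-1}-w'_{t-1}\|\le2x_{t-1}$. The triangle inequality and (4) complete the induction. Since the loss is $1$-Lipschitz, $\varepsilon_{\rm stab}\le2\,\mathbb Ex_T$.

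*Lower bound.* Take
$$f(w;\pm1)=\mp w,\qquad f(w;0)=-\int_0^{|w|}\min(u,1)\,du.\tag{5}$$
This loss is $1$-Lipschitz and $1$-smooth, and it has the symmetry of Lemma 1. Its run on $S$ is exactly (4). Lemma 1 gives $\varepsilon_{\rm stab}\ge2\,\mathbb Ex_T$. ∎

### C Rates and the counterexample

We use two consequences of concavity. First, $\log(1+v)\ge v/2$ for $0\le v\le2$. Second, $\log(1+\theta v)\ge\theta\log(1+v)$ for $v\ge0$ and $0\le\theta\le1$.

**Proof of Lemma 2.** Let $\psi(x)=x$ on $[0,1]$ and $\psi(x)=e^{x-1}$ on $[1,\infty)$. Then $\psi$ is increasing and convex, $\log\psi$ is concave on $(0,\infty)$, and $\psi'(x)\min(x,1)=\psi(x)$. The tangent-line inequalities for $\psi$ and $\log\psi$ give, for $\eta\ge0$,
$$(1+\eta)\psi(x)\le\psi\big(x+\eta\min(x,1)\big)\le e^\eta\psi(x).\tag{6}$$
The case $x=0$ is trivial.

Since $\psi'=\max(1,\psi)$, the derivative of $\log(1+\psi)$ lies in $[\frac12,1]$. Hence
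$$\log(1+\psi(x))\le x\le2\log(1+\psi(x)),\tag{7}$$
$$\psi(x+\eta)\le e^\eta(1+\psi(x))-1\le e^\eta(\psi(x)+\eta).\tag{8}$$

In both cases of (4), we have $x_t\ge x_{t-1}+\eta_t\min(x_{t-1},1)$. So (6) and (8) give
$$(1+\eta_t)\psi(x_{t-1})\le\psi(x_t)\le e^{\eta_t}\big(\psi(x_{t-1})+\eta_tB_t\big).$$
Iterate the left inequality from $\psi(x_s)\ge x_s\ge\eta_sB_s$, and the right one from $\psi(x_0)=0$. Then apply (7). ∎

**Proof of Theorem 3.** By Theorem 2, $\varepsilon^*=2\,\mathbb Ex_T$.

*Lower bound.* Let $m=\min(n,\lfloor\tau\rfloor)$, so that $1\le m\le T$. For $s\le m$, inequality (2) and the identity $T^a=\tau^{1+a}$ give
$$\frac as\prod_{t=s+1}^T\Big(1+\frac at\Big)\ge\frac am\Big(\frac T{2m}\Big)^a\ge\frac a2\Big(\frac\tau m\Big)^{1+a}\ge\frac{a\tau}{2m}.$$
By (1) and Lemma 2,
$$\mathbb P\Big[x_T\ge\frac a2\log\Big(1+\frac\tau m\Big)\Big]\ge\frac m{2n}.\tag{9}$$
Thus $\varepsilon^*\ge\frac{am}{2n}\log(1+\tau/m)$. If $m=n$, we are done. Otherwise $\tau/m\le2$, and so
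$$\varepsilon^*\ge\frac{a\tau}{4n}\ge\frac a4\log(1+\tau/n).$$

*Upper bound.* Let $c(s)=3a(\tau/s)^{1+a}$. Since $\eta_s+\dots+\eta_T\le1+a\log(T/s)$, Lemma 2 gives
$$x_T\le2\log(1+Y),\qquad Y=\sum_{s=1}^TB_s\,c(s).$$
Put $p=1/(2+2a)\in[\frac14,\frac12]$ and $g(u)=(1+u)^p-1$. The function $g$ is increasing and concave with $g(0)=0$, so it is subadditive. It also satisfies $g(u)\le\min(u^p,u)$. Since $g(c(s))$ decreases in $s$ and $(3a)^p\le2$,
$$\mathbb Eg(Y)\le\frac1n\sum_{s=1}^Tg(c(s))\le\frac1n\left(\int_0^\tau2\Big(\frac\tau s\Big)^{1/2}ds+\int_\tau^\infty3a\Big(\frac\tau s\Big)^{1+a}ds\right)=\frac{7\tau}n.$$
Jensen's inequality now gives
$$\mathbb Ex_T\le\frac2p\,\mathbb E\log(1+g(Y))\le8\log(1+7\tau/n).\qquad∎$$

**Proof of Corollary 3.** Take $L=\beta=1$ and $T=2n$ with $n\ge2$. Then $\tau\le\sqrt{2n}\le n$. By Theorems 2 and 3, the loss (5) satisfies
$$n\,\varepsilon_{\rm stab}\ge\frac a8(2n)^{a/(1+a)}.$$
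Statement (U) would bound the left side by $4$ for permutation SGD and by $32\log n$ for uniform sampling. Both bounds fail for large $n$. ∎

**Proof of Proposition 1.** Let $q(u)=\min(1,\max(2-|u|,0))$, and set
$$f(w;\pm1)=\frac32\mp\int_0^wq(u)\,du,\qquad f(w;0)=\frac32-\int_0^{|w|}\min(u,q(u))\,du.$$
This loss is $1$-Lipschitz and $1$-smooth, takes values in $[0,3]$, and has the symmetry of Lemma 1. On $[-1,1]$, its derivatives agree with those of (5).

Its run on $S$ is non-decreasing. It equals $x_t$ up to and including the first time it exceeds $1$. Hence $w_T\ge\min(x_T,1)$, and Lemma 1 gives
$$\varepsilon_{\rm stab}\ge2\,\mathbb E\int_0^{w_T}q(u)\,du\ge2\,\mathbb E\min(x_T,1).$$
By (9) and $\tau\ge m$, we have $x_T\ge a/4$ with probability at least $m/(2n)$. So $\varepsilon_{\rm stab}\ge am/(4n)$. The claim follows from $m\ge\frac12\min(n,\tau)$. ∎

**Proof of Theorem 4.** Here $\eta_t=a/(n+t)$, and again $\varepsilon^*=2\,\mathbb Ex_T$.

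*Upper bound.* By (4), $x_t\le(1+\eta_t)x_{t-1}+\eta_tB_t$. Therefore $\mathbb Ex_t+\frac1n\le(1+\eta_t)(\mathbb Ex_{t-1}+\frac1n)$. Since $\sum_{t\le T}\eta_t\le a\log(1+T/n)$,
$$\mathbb Ex_T\le\frac{(1+T/n)^a-1}n\le\frac{T^a}{n^{1+a}}.$$

*Lower bound.* By (1), with probability at least $1/2$ some $s\le n$ has $B_s=1$. For such an $s$, inequality (2) with indices shifted by $n$ gives
$$\eta_s\prod_{t=s+1}^T(1+\eta_t)\ge\frac a{2n}\Big(\frac{n+T+1}{2n+1}\Big)^a\ge\frac{aT^a}{6n^{1+a}}.$$
Lemma 2 finishes the proof. ∎
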